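# A short proof of the optimal two-period incomplete stepped wedge design

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background*

Hooper and Girling found the two-period stepped wedge design that estimates a treatment effect most precisely from a fixed number of observed cluster-periods. Its form changes when the correlation, $\rho$, between a cluster's two period means passes $\sqrt3/2$. Their proof reduces the problem by symmetry and then minimises a non-smooth function case by case.

*Methods*

We write down one statistic that has the same covariance with every linear unbiased estimator of the treatment effect, under every design. Its variance is at most a fixed multiple of the number of observed cluster-periods.

*Results*

One application of the Cauchy–Schwarz inequality gives the minimum variance on both sides of the threshold. The case of equality gives the optimal allocations and estimators. It also shows that the optimum is unique for $0<\rho<1$, except at the threshold, where we identify all the optimal designs.

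*Conclusions*

The whole two-period solution can be read from a small table of covariances, with no symmetry reduction, calculus or matrix inversion.

***Keywords:*** Cauchy–Schwarz inequality, cluster randomised, dog-leg, incomplete design, optimal design, stepped wedge

## Background

In a stepped wedge trial, clusters move from control to intervention at randomly assigned times and do not move back.[1] The best allocation of clusters is well understood for complete designs, in which every cluster is observed throughout.[2,3] When each observed cluster-period has a cost, it can pay to leave some unobserved, as in the "dog-leg" design of Hooper and Bourke.[4]

Hooper and Girling solved this costed problem for two periods.[5] They showed that a dog-leg is optimal up to a threshold correlation, and a complete design beyond it. Their proof first restricts attention to centrosymmetric designs, meaning those unchanged by reversing time and exchanging the two conditions. It then optimises the allocation for fixed estimator coefficients and eliminates coefficients until two remain. The resulting function is studied along rays, which leaves four one-variable problems to be solved or excluded, and the surviving minima are compared. We know of no other proof.

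In this article we prove the same result by bounding all designs at once. The principle is classical. Certifying a design by one well-chosen parameter vector is the dual side of Elfving's theorem,[6] which has been extended to several responses per unit[7,8] and to correlated observations.[9] Watson, Girling and Hemming review optimal design methods for cluster trials,[10] and Pain and Singh use a related equivalence theorem for staircase designs.[11] Our contribution is an explicit certificate for the two-period problem, in a form that takes a few lines to check. The proof assumes none of these earlier results.

### *Motivating example*

The example used by Hooper and Girling is a trial of free school breakfasts, in which a school may be visited in either or both of two years.[5,12] A fresh sample of pupils is assessed at each visit, and a school that has started providing breakfasts continues to do so. The budget fixes the number of visits. The designer must decide how many schools to recruit, when to visit them, and when each should start the intervention.

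## Optimal two-period designs

### *Statistical model*

The model is that of Hooper and Girling.[5] Write 0 for observation under control, 1 for observation under intervention, and X for no observation. The available sequences $s=(s_1,s_2)$ are

$$(\mathrm X,1),\quad(1,\mathrm X),\quad(1,1),\quad(0,1),\quad(0,0),\quad(\mathrm X,0),\quad(0,\mathrm X).$$

Clusters are independent. An observed cluster-period mean in period $t$ has expectation $\beta_t+\theta s_t$ and variance $\sigma^2$, where the period effects $\beta_1,\beta_2$ and the treatment effect $\theta$ are unknown. Two means from the same cluster have correlation $\rho$, with $0\le\rho\le1$.

Suppose $n_s>0$ clusters follow sequence $s$, and let $Y_{st}$ be the average of their means in an observed period $t$. Then

$$\operatorname E Y_{st}=\beta_t+\theta s_t,\qquad \operatorname{var}Y_{st}=\frac{\sigma^2}{n_s},\qquad \operatorname{cov}(Y_{s1},Y_{s2})=\frac{\rho\sigma^2}{n_s},\tag{1}$$

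and different sequences are independent.

### *The two-period optimisation problem*

Let $k_s\in\{1,2\}$ be the number of periods observed in sequence $s$. A design is any choice of real numbers $n_s\ge0$ with

$$\sum_s k_sn_s=N,\tag{2}$$

where $N>0$ is the budget of cluster-periods. Sequences with $n_s=0$ are omitted.

A linear combination $\hat\theta$ of the $Y_{st}$ is unbiased for $\theta$ exactly when its coefficients sum to zero in each period and to one over the intervention cells. The problem is to choose the design and the unbiased $\hat\theta$ so as to minimise $\operatorname{var}\hat\theta$. An optimal $\hat\theta$ is, in particular, the best linear unbiased estimator (BLUE) for its design.

### *Two-period solution*

The solution, due to Hooper and Girling,[5] has two forms.

1. For $\rho\le\sqrt3/2$, the design and estimator in Table 1(a) are optimal, and
$$\operatorname{var}\hat\theta=\frac{\sigma^2}{N}\left(1+\sqrt{1-\rho}\right)^2.$$

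2. For $\rho\ge\sqrt3/2$, the design and estimator in Table 1(b) are optimal, and
$$\operatorname{var}\hat\theta=\frac{4\sigma^2}{N}(1+\rho)^2(1-\rho).$$

**Table 1.** *Optimal designs and estimators. Sequences not listed receive no clusters.*

| | Sequence | $n_s$ proportional to | Coefficient of $Y_{s1}$ | Coefficient of $Y_{s2}$ |
|---|---|---|---|---|
| (a) | $(1,\mathrm X)$ | $1$ | $\frac12$ | |
| | $(0,1)$ | $\sqrt{1-\rho}$ | $-\frac12$ | $\frac12$ |
| | $(\mathrm X,0)$ | $1$ | | $-\frac12$ |
| (b) | $(1,1)$ | $1$ | $\frac12$ | $\frac12-\rho$ |
| | $(0,1)$ | $2\rho$ | $-\rho$ | $\rho$ |
| | $(0,0)$ | $1$ | $\rho-\frac12$ | $-\frac12$ |

Our argument also settles uniqueness. For $0<\rho<1$ with $\rho\ne\sqrt3/2$, no other design is optimal. At $\rho=\sqrt3/2$, a design is optimal if and only if it omits $(\mathrm X,1)$ and $(0,\mathrm X)$ and satisfies

$$\begin{aligned}n_{(0,1)}&=\sqrt{1-\rho}\;n_{(1,\mathrm X)}+n_{(1,1)}+(2\rho-1)\,n_{(0,0)},\\ n_{(0,1)}&=\sqrt{1-\rho}\;n_{(\mathrm X,0)}+n_{(0,0)}+(2\rho-1)\,n_{(1,1)}.\end{aligned}\tag{3}$$

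All of these statements are proved in the Appendix.

## Discussion

### *Optimal two-period designs*

The proof explains why the solution has two forms. Put $d=1-\rho$, and consider the parameter point

$$(\beta_1,\beta_2,\theta)=(-d,\,-h,\,d+h),$$

where $h\ge d$ is still to be chosen. An unbiased estimator must distinguish this point from the origin. Measure what a sequence contributes to that task by the squared Mahalanobis length of its vector of means, per cluster-period, with $\sigma^2=1$. If no sequence contributes more than $d$, then no design has variance below $(d+h)^2/(Nd)$.

Sequence $(0,1)$ contributes exactly $d$, whatever the value of $h$. We therefore increase $h$ until another sequence catches up. The sequences $(1,\mathrm X)$ and $(\mathrm X,0)$ do so at $h=\sqrt d$, and the sequences $(1,1)$ and $(0,0)$ at $h=d(1+2\rho)$. Whichever pair arrives first joins $(0,1)$ in the optimal design.

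At the threshold the two pairs arrive together, and an optimal design need not be centrosymmetric. For example, (3) holds when $(1,\mathrm X)$, $(0,1)$ and $(0,0)$ are allocated in the ratio $(\sqrt3-1):1:1$. This is a controlled before-after trial with some additional intervention clusters seen only in the first period.

### *Motivating example*

The planning value for the breakfast trial is $\rho=0.404$.[5,12] The minimum variance is then $3.14\,\sigma^2/N$, against $3.19\,\sigma^2/N$ for a dog-leg with equal allocation. Since the lower bound applies in particular to whole numbers of schools, no rearrangement of the same number of visits can improve on that simple design by as much as 2%.

### *Further reflections*

The inequality in the Appendix is the covariance inequality behind the Cramér–Rao bound.[13] Under normality our statistic $Z$ is, after centring, the score in the direction of the parameter point above, although the proof uses only first and second moments. After rescaling, that point solves the relevant instance of the cone program in Theorem 3.3 of Sagnol.[8] We make no claim here about Hooper and Girling's conjecture for more than two periods.

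## Appendix: Proof of the two-period solution

Rescale so that $\sigma^2=1$. Both estimators in Table 1 are unbiased, by inspection of their coefficients. If $\rho=1$, the one in Table 1(b) is a combination of within-sequence differences and has variance zero, as claimed. So assume $0\le\rho<1$, and put

$$d=1-\rho,\qquad h=\min\left\{\sqrt d,\ d(1+2\rho)\right\}.$$

Since $d(1+2\rho)^2=1+\rho(3-4\rho^2)$, we have $h=\sqrt d$ for $\rho\le\sqrt3/2$ and $h=d(1+2\rho)$ for $\rho\ge\sqrt3/2$. The two candidates for $h$ agree only at $\rho=0$ and $\rho=\sqrt3/2$.

Define $g$ by

$$h=\rho d+g(1-\rho^2).$$

Because $\rho d<h\le d(1+2\rho)=\rho d+(1-\rho^2)$, we have $0<g\le1$, with $g=1$ exactly when $h=d(1+2\rho)$.

### *The lower bound*

Take any design, and let $Z=\sum_s n_sT_s$, with $T_s$ as in Table 2. The entries of the table follow from (1). For rows $(1,1)$ and $(0,0)$, note that $Y_1-\rho Y_2$ is uncorrelated with $Y_2$, and that both its variance and its covariance with $Y_1$ equal $(1-\rho^2)/n_s$. The same holds with the periods exchanged.

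**Table 2.** *The statistic $Z$. In row $s$, $Y_t$ stands for $Y_{st}$.*

| $s$ | $T_s$ | $\operatorname{cov}(Y_1,Z)$ | $\operatorname{cov}(Y_2,Z)$ | $v_s=n_s\operatorname{var}T_s$ |
|---|---|---|---|---|
| $(\mathrm X,1)$ | $dY_2$ | | $d$ | $d^2$ |
| $(1,\mathrm X)$ | $hY_1$ | $h$ | | $h^2$ |
| $(1,1)$ | $dY_2+g(Y_1-\rho Y_2)$ | $h$ | $d$ | $d^2+g^2(1-\rho^2)$ |
| $(0,1)$ | $Y_2-Y_1$ | $-d$ | $d$ | $2d$ |
| $(0,0)$ | $-dY_1-g(Y_2-\rho Y_1)$ | $-d$ | $-h$ | $d^2+g^2(1-\rho^2)$ |
| $(\mathrm X,0)$ | $-hY_2$ | | $-h$ | $h^2$ |
| $(0,\mathrm X)$ | $-dY_1$ | $-d$ | | $d^2$ |

Each covariance in the table equals the expectation of the corresponding $Y_{st}$ at the parameter point $(\beta_1,\beta_2,\theta)=(-d,-h,d+h)$. By linearity, every unbiased linear estimator therefore has

$$\operatorname{cov}(\hat\theta,Z)=d+h.$$

The last column satisfies $v_s\le k_sd$, because $d^2\le d$, $h^2\le d$, $g^2\le1$ and $d^2+(1-\rho^2)=2d$. Hence $\operatorname{var}Z=\sum_sn_sv_s\le Nd$ by (2). The Cauchy–Schwarz inequality now gives

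$$\operatorname{var}\hat\theta\ \ge\ \frac{(d+h)^2}{\operatorname{var}Z}\ \ge\ \frac{(d+h)^2}{Nd}.\tag{A1}$$

The right side is $(1+\sqrt d)^2/N$ when $h=\sqrt d$, and $4d(1+\rho)^2/N$ when $h=d(1+2\rho)$. These are the two claimed variances.

### *Attaining the bound*

The covariance matrix of the $Y_{st}$ is non-singular. So equality holds throughout (A1) exactly when $\hat\theta$ is a multiple of $Z$ and every sequence in use has $v_s=k_sd$.

For $\rho\le\sqrt3/2$ we have $h^2=d$, so the three sequences in Table 1(a) have $v_s=k_sd$. Allocating $n$, $hn$, $n$ clusters to them gives

$$Z=hn\left[Y_{(1,\mathrm X)1}+\left(Y_{(0,1)2}-Y_{(0,1)1}\right)-Y_{(\mathrm X,0)2}\right],$$

which is $2hn$ times the estimator in Table 1(a).

For $\rho\ge\sqrt3/2$ we have $g=1$, so the three sequences in Table 1(b) have $v_s=k_sd$. Allocating $n$, $2\rho n$, $n$ clusters to them gives

$$Z=n\left[Y_{(1,1)1}+(1-2\rho)Y_{(1,1)2}+2\rho\left(Y_{(0,1)2}-Y_{(0,1)1}\right)+(2\rho-1)Y_{(0,0)1}-Y_{(0,0)2}\right],$$

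which is $2n$ times the estimator in Table 1(b). This completes the proof of Hooper and Girling's result. ∎

### *Uniqueness*

Let $0<\rho<1$. The requirement $v_s=k_sd$ excludes $(\mathrm X,1)$ and $(0,\mathrm X)$. It also excludes $(1,1)$ and $(0,0)$ below the threshold, where $g<1$, and $(1,\mathrm X)$ and $(\mathrm X,0)$ above it, where $h^2<d$.

Next, some multiple of $Z$ is unbiased if and only if the coefficients of $Z$ sum to zero in each period. Necessity is clear. Conversely, if both sums vanish then $\operatorname EZ=c\theta$ for some constant $c$. The covariance columns of Table 2 then give $c(d+h)=\operatorname{var}Z>0$, so $Z/c$ is unbiased.

For the sequences that have not been excluded, these two zero-sum conditions are the equations (3). Below the threshold they force the ratio $1:\sqrt{1-\rho}:1$. Above it they force $n_{(1,1)}=n_{(0,0)}$, and hence the ratio $1:2\rho:1$. At the threshold all five remaining sequences have $v_s=k_sd$, so (3) is the only further condition. ∎

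## References

1. Hemming K, Haines TP, Chilton PJ, Girling AJ, Lilford RJ. The stepped wedge cluster randomised trial: rationale, design, analysis, and reporting. BMJ. 2015;350:h391.
2. Lawrie J, Carlin JB, Forbes AB. Optimal stepped wedge designs. Stat Probab Lett. 2015;99:210-214.
3. Girling AJ, Hemming K. Statistical efficiency and optimal design for stepped cluster studies under linear mixed effects models. Stat Med. 2016;35:2149-2166.
4. Hooper R, Bourke L. The dog-leg: an alternative to a cross-over design for pragmatic clinical trials in relatively stable populations. Int J Epidemiol. 2014;43:930-936.
5. Hooper R, Girling A. Optimal designs for incomplete stepped wedge trials. arXiv:2606.04637. 2026.
6. Elfving G. Optimum allocation in linear regression theory. Ann Math Stat. 1952;23:255-262.
7. Dette H, Holland-Letz T. A geometric characterization of c-optimal designs for heteroscedastic regression. Ann Stat. 2009;37:4088-4103.
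8. Sagnol G. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. J Stat Plan Inference. 2011;141:1684-1708.
9. Holland-Letz T, Dette H, Pepelyshev A. A geometric characterization of optimal designs for regression models with correlated observations. J R Stat Soc B. 2011;73:239-252.
10. Watson SI, Girling A, Hemming K. Optimal study designs for cluster randomised trials: an overview of methods and results. Stat Methods Med Res. 2023;32:2135-2157.
11. Pain S, Singh SP. Optimal cohort staircase designs. arXiv:2609.13740. 2026.
12. Hooper R, Bourke L. Cluster randomised trials with repeated cross sections: alternatives to parallel group designs. BMJ. 2015;350:h2925.
13. Rao CR. Information and the accuracy attainable in the estimation of statistical parameters. Bull Calcutta Math Soc. 1945;37:81-91.
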